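\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{mathrsfs}

\title{A Note on Hosoya's Characterization of Continuous Expected Utility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Hosoya's theorem that a weak order on the simple probabilities on a Hausdorff space has a continuous, possibly unbounded, expected utility function exactly when it is independent and sequentially continuous in his sense. The proof uses no earlier representation theorem and no separation theorem. A brief approximation argument then gives the same equivalence for regular probabilities with compact support on any Hausdorff space, a result that Hosoya obtained for separable metric spaces.
\end{abstract}

\section{Introduction}
The theorem of von Neumann and Morgenstern (1944) tells us which weak orders on the simple probabilities on a set $X$ rank them by the expectation of some $u:X\to\mathbb{R}$. When $X$ carries a topology, one also wants to know when $u$ is continuous. The classical condition, found in Grandmont (1972), is weak* closedness of the order. This condition forces $u$ to be bounded, and so excludes $\log x$ on the positive half-line.

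Hosoya (2023b) found the exact condition, which he named sequential continuity: the order is required to be closed only over each member of a suitable increasing sequence of subsets of $X$. His Theorem 1 treats simple probabilities on a Hausdorff space, and his Theorem 2 treats compact-support probabilities on a separable metric space. His proofs quote the von Neumann--Morgenstern theorem, establish a representation theorem with bounded utility in each setting, apply it on each subset, and match the resulting functions by a uniqueness lemma.

This note gives a direct proof. The differences of indifferent probabilities span a linear space, and a single use of the connectedness of $[0,1]$ shows that, modulo this space, all differences lie on one line. The coordinate on this line gives an affine representation $U$. Because $U$ skips no values on a convex set, it inherits continuity from the order, and its values at the Dirac measures form the required function $u$. (Theorem 1) A finite partition of the support extends the conclusion to regular compact-support probabilities, with $X$ still only assumed to be Hausdorff. (Theorem 2)

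Section 2 fixes the definitions, and Section 3 proves the two theorems. Section 4 compares the argument with earlier ones and identifies the ideas borrowed from them.

\section{Preliminaries}
Throughout, $X$ is a nonempty Hausdorff space. Let $\mathscr{P}_c$ be the set of Borel probability measures on $X$ that are regular (that is, inner regular with respect to compact sets) and whose {\bf support}, the least closed set of measure one, is compact. Let $\mathscr{P}_s$ consist of those with finite support, which are called {\bf simple}. Both are convex sets in the vector space of finite signed measures. The letter $\mathscr{P}$ always denotes a convex set such that
\[\mathscr{P}_s\subset\mathscr{P}\subset\mathscr{P}_c.\]

We write $\delta_x$ for the Dirac measure at $x$, $E_P[f]$ for the expectation of $f$ under $P$, and $C_b(X)$ for the set of bounded continuous real functions on $X$. The {\bf weak* topology} on $\mathscr{P}$ is the coarsest one that makes $P\mapsto E_P[f]$ continuous for every $f\in C_b(X)$. In particular, the maps $x\mapsto\delta_x$ and $t\mapsto(1-t)P+tQ$ are continuous.

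A {\bf weak order} $\succsim$ on $\mathscr{P}$ is a complete and transitive relation, with strict part $\succ$ and indifference $\sim$. A function $U:\mathscr{P}\to\mathbb{R}$ {\bf represents} $\succsim$ if $P\succsim Q\Leftrightarrow U(P)\ge U(Q)$, and is {\bf affine} if it preserves convex combinations. A function $u:X\to\mathbb{R}$ is an {\bf NM utility function} of $\succsim$ if $P\mapsto E_P[u]$ is a real-valued function on $\mathscr{P}$ that represents $\succsim$.

The two axioms are those of Hosoya (2023b). A weak order is {\bf independent} if
\[P\succ Q\ \Rightarrow\ (1-t)P+tR\succ(1-t)Q+tR\]
for all $P,Q,R\in\mathscr{P}$ and $t\in[0,1[$. It is {\bf sequentially continuous} if $X$ is the union of closed sets $X_1,X_2,\dots$, each included in the interior of the next, such that $\succsim\cap\,\mathscr{P}_n^2$ is weak* closed in $\mathscr{P}_n^2$ for every $n$, where
\[\mathscr{P}_n=\{P\in\mathscr{P}\mid P(X_n)=1\}.\]
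Note that $\mathscr{P}_n$ is convex, and that the interiors of the sets $X_n$ form an increasing open cover of $X$.

\vspace{12pt}
\noindent
{\bf Lemma 1}. Let $\succsim$ be a sequentially continuous weak order on $\mathscr{P}$. Then any $P,P',Q,Q'\in\mathscr{P}$ lie in a common $\mathscr{P}_n$, and the set
\[\{t\in[0,1]\mid (1-t)P+tP'\succsim(1-t)Q+tQ'\}\]
is closed.

\vspace{12pt}
\noindent
{\bf Proof}. The union of the four supports is compact, so it lies in the interior of some $X_n$. The displayed set is then the inverse image of $\succsim\cap\,\mathscr{P}_n^2$ under a continuous path in $\mathscr{P}_n^2$. $\blacksquare$

\section{Main Result}
We begin with Theorem 1 of Hosoya (2023b).

\vspace{12pt}
\noindent
{\bf Theorem 1}. Let $X$ be a Hausdorff space. A weak order on $\mathscr{P}_s$ has a continuous NM utility function if and only if it is independent and sequentially continuous. In that case, any two of its NM utility functions are positive affine transformations of each other.

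\vspace{12pt}
The next lemma contains the algebraic part of the proof.

\vspace{12pt}
\noindent
{\bf Lemma 2}. An independent and sequentially continuous weak order $\succsim$ on $\mathscr{P}$ has an affine representation $U$, unique up to a positive affine transformation.

\vspace{12pt}
\noindent
{\bf Proof}. If all elements are indifferent, the representations are exactly the constant functions. Otherwise, fix $A\succ B$.

First, mixing preserves indifference: for $R\in\mathscr{P}$ and $t\in[0,1]$,
\begin{equation}\label{tie}
P\sim Q\ \Rightarrow\ (1-t)P+tR\sim(1-t)Q+tR.
\end{equation}
By symmetry, it suffices to obtain $\succsim$ on the right, and we may assume $t<1$. Because $A\succ B$ and $P\sim Q$, either $A\succ P$ or $Q\succ B$. By independence, for all $s\in\,]0,1]$ we have $(1-s)P+sA\succ Q$ in the first case, and $P\succ(1-s)Q+sB$ in the second. Mix both sides with $R$, giving it weight $t$, and let $s\to0$ using Lemma 1. This proves (\ref{tie}).

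Applying (\ref{tie}) twice shows that the set $\{P-Q\mid P\sim Q\}$ is convex. It is also symmetric about $0$, and hence
\[N=\{\lambda(P-Q)\mid \lambda>0,\ P\sim Q\}\]
is a linear space. Moreover, $A-B\notin N$. Otherwise we could write $(1-t)A+tQ=(1-t)B+tP$ with $P\sim Q$ and $t\in\,]0,1[$, whereas
\[(1-t)A+tQ\succ(1-t)B+tQ\sim(1-t)B+tP.\]
We can therefore define a linear functional $L$ on $N+\mathbb{R}(A-B)$ by setting $L=0$ on $N$ and $L(A-B)=1$.

Now let $P\succ Q$, and compare $(1-t)P+tB$ with $(1-t)Q+tA$. The former is strictly better at $t=0$ and strictly worse at $t=1$. The sets of $t$ where it is weakly better and where it is weakly worse cover $[0,1]$, and are closed by Lemma 1. By connectedness they meet, so
\begin{equation}\label{cross}
(1-t)P+tB\sim(1-t)Q+tA\quad\mbox{for some }t\in\,]0,1[.
\end{equation}
Thus $P-Q\in N+\frac{t}{1-t}(A-B)$, and $L(P-Q)=\frac{t}{1-t}>0$. It follows that $L(P-Q)$ is defined for all $P,Q\in\mathscr{P}$, and is positive, zero or negative according as $P\succ Q$, $P\sim Q$ or $Q\succ P$. Hence the affine function $U(P)=L(P-B)$ represents $\succsim$.

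Finally, let $V$ be any affine representation, and put $a=V(A)-V(B)>0$. Applying $V$ to (\ref{cross}) gives $V(P)-V(Q)=aL(P-Q)$ whenever $P\succ Q$, and therefore for all $P,Q$. Hence $V=aU+V(B)$. $\blacksquare$

\vspace{12pt}
\noindent
{\bf Proof of Theorem 1}. For later use, we work on a general $\mathscr{P}$ until the last sentence.

Let $u$ be a continuous NM utility function of $\succsim$. Independence holds because $E_P[u]$ is affine in $P$. The closed sets $X_n=\{|u|\le n\}$ cover $X$, and the open set $\{|u|<n+1\}$ lies between $X_n$ and $X_{n+1}$. Put $u_n=\max\{-n,\min\{u,n\}\}\in C_b(X)$. On $\mathscr{P}_n^2$, the relation $P\succsim Q$ reads $E_P[u_n]\ge E_Q[u_n]$, which is a closed condition. So $\succsim$ is sequentially continuous.\footnote{The closedness requirement in Hosoya (2023b) admits two other readings, and both theorems hold under each. The stronger reading asks for closedness in $\mathscr{P}^2$. It is met here, because $\mathscr{P}_n=\{P\in\mathscr{P}\mid E_P[|u_{n+1}-u_n|]=0\}$ is closed. The weaker reading gives $\mathscr{P}_n$ the topology defined by $C_b(X_n)$. Our proofs of sufficiency then apply as written, with test functions taken from $C_b(X_n)$.}

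Conversely, let $\succsim$ be independent and sequentially continuous, and take $U$ from Lemma 2. Fix $n$ and $r\in\mathbb{R}$, and consider
\[\{P\in\mathscr{P}_n\mid U(P)\ge r\},\quad\{P\in\mathscr{P}_n\mid U(P)\le r\}.\]
If $r=U(R)$ for some $R\in\mathscr{P}_n$, these sets are the two sections of $\succsim\cap\,\mathscr{P}_n^2$ at $R$. If not, each is empty or all of $\mathscr{P}_n$, because $U(\mathscr{P}_n)$ is convex. In both cases they are closed in $\mathscr{P}_n$, so the restriction of $U$ to $\mathscr{P}_n$ is continuous.

Define $u(x)=U(\delta_x)$. Its restriction to each $X_n$ is continuous, and the interiors of these sets cover $X$, so $u$ is continuous. If $v$ is any NM utility function, then Lemma 2 gives $E_P[v]=aU(P)+b$ with $a>0$, and taking $P=\delta_x$ gives $v=au+b$. Since $U$ is affine,
\begin{equation}\label{eu}
U(P)=E_P[u]
\end{equation}
for every simple $P$. When $\mathscr{P}=\mathscr{P}_s$, this says that $u$ is an NM utility function. $\blacksquare$

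\vspace{12pt}
Theorem 2 of Hosoya (2023b) is the case of the next result in which $X$ is a separable metric space and $\mathscr{P}=\mathscr{P}_c$.

\vspace{12pt}
\noindent
{\bf Theorem 2}. Let $X$ be a Hausdorff space, and let $\mathscr{P}$ be convex with $\mathscr{P}_s\subset\mathscr{P}\subset\mathscr{P}_c$. Then Theorem 1 holds with $\mathscr{P}$ in place of $\mathscr{P}_s$.

\vspace{12pt}
\noindent
{\bf Proof}. By the preceding proof, we need only extend (\ref{eu}) to an arbitrary $P\in\mathscr{P}$. Choose $n$ with $P\in\mathscr{P}_n$, and let $\varepsilon>0$. Because $U$ is continuous on $\mathscr{P}_n$, there are $f_1,\dots,f_k\in C_b(X)$ and $\eta\in\,]0,\varepsilon]$ such that $|U(P)-U(Q)|\le\varepsilon$ whenever $Q\in\mathscr{P}_n$ satisfies
\begin{equation}\label{near}
|E_P[f_i]-E_Q[f_i]|\le\eta
\end{equation}
for $i=1,\dots,k$. Put $f_0=u$. On the compact support of $P$, the map $x\mapsto(\lfloor f_i(x)/\eta\rfloor)_{i=0}^k$ takes finitely many values. Its level sets partition the support into nonempty Borel sets $K_1,\dots,K_m$, on each of which every $f_i$ varies by at most $\eta$. Pick $x_j\in K_j$. Then $Q=\sum_jP(K_j)\delta_{x_j}$ is a simple element of $\mathscr{P}_n$ that satisfies (\ref{near}) for $i=0,\dots,k$. Since $U(Q)=E_Q[u]$,
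\[|U(P)-E_P[u]|\le|U(P)-U(Q)|+|E_Q[u]-E_P[u]|\le2\varepsilon.\]
Letting $\varepsilon\to0$ gives (\ref{eu}). $\blacksquare$

\section{Comparison with Related Results}
The axiom of sequential continuity and Theorem 1 are due to Hosoya (2023b); the case of a Tychonoff space also appears as Lemma 2 of Hosoya (2023a). From the former paper we keep the sets $\{|u|\le n\}$ and the compactness argument of Lemma 1. The device of breaking a tie by a small mixture, used for (\ref{tie}), also occurs in the proof of his Lemma 6.

Several of his steps disappear. His Lemmas 5 and 6 characterize orders with bounded continuous utility, and the first of them needs a St.~Petersburg argument for boundedness. We never have to show that $u$ is bounded on $X_n$. He obtains a new utility function on each $X_n$ and compares it with $u$, whereas we use one function $U$ throughout, so uniqueness plays no part in existence. To pass beyond simple probabilities, he combines a density theorem for separable metric spaces with a case analysis of the order. Here $U$ already represents the order on all of $\mathscr{P}$, and only the identity (\ref{eu}) remains to be checked, which requires no metric.

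Lemma 2 replaces the von Neumann--Morgenstern theorem, which Hosoya quotes. Its conclusion is classical; see Herstein and Milnor (1953). The usual proof, as in Fishburn (1970, ch.~8), calibrates the probabilities lying between two given ones, checks that the calibration is affine, and then fits together the scales of different order intervals. Relation (\ref{cross}) measures every strict preference against $A\succ B$ at once, so there is nothing to fit together, and affinity is automatic. This shortcut uses closedness when both sides of a comparison move. That is formally more than the usual mixture continuity, but Lemma 1 provides it at no extra cost.

The ingredients of Lemma 2 have precedents. Factoring out indifference and working in an ordered vector space goes back to Hausner (1954). Cones of differences of probabilities, and the two-sided continuity of Lemma 1, are familiar from the theory of incomplete preferences; see Shapley and Baucells (1998) and Dubra, Maccheroni and Ok (2004). Chatterjee and Krishna (2008) also take a geometric approach to continuous expected utility.

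The closest argument that we know is that of Dentcheva and Ruszczy\'nski (2013, Section 3), who treat a continuous order on the probabilities on a Polish space. The observation that an affine representation is continuous because its range is convex appears in the proof of their Theorem 3.5, and we apply it on each $\mathscr{P}_n$. They obtain the representation by proving that the cone of strict preferences is algebraically open and invoking an infinite-dimensional separation theorem. They then obtain $u$ from Prohorov's theorem and a duality theorem. Working with indifference removes the need for separation. For the second step we use the older method of setting $u(x)=U(\delta_x)$ and approximating by simple probabilities; see, for example, F\"ollmer and Schied (2004, Section 2.2). Our contribution is thus a shorter route to Hosoya's theorems that needs only elementary linear algebra, topology and integration, together with the removal of separability and metrizability from the second.

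Like Hosoya, we treat only compact supports. Compactness places each probability in some $\mathscr{P}_n$ and makes every continuous function integrable. For unbounded utility on larger domains under a growth condition, see Dillenberger and Krishna (2014).

\section*{References}

\begin{description}
\item{[1]} Chatterjee, K. and Krishna, R. V. (2008) ``A Geometric Approach to Continuous Expected Utility.'' Economics Letters 98, pp.89-94.

\item{[2]} Dentcheva, D. and Ruszczy\'nski, A. (2013) ``Common Mathematical Foundations of Expected Utility and Dual Utility Theories.'' SIAM Journal on Optimization 23, pp.381-405. Numbering follows arXiv:1211.4469.

\item{[3]} Dillenberger, D. and Krishna, R. V. (2014) ``Expected Utility without Bounds --- A Simple Proof.'' Journal of Mathematical Economics 52, pp.143-147.

\item{[4]} Dubra, J., Maccheroni, F. and Ok, E. A. (2004) ``Expected Utility Theory without the Completeness Axiom.'' Journal of Economic Theory 115, pp.118-133.

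\item{[5]} Fishburn, P. C. (1970) \textit{Utility Theory for Decision Making}. Wiley, New York.

\item{[6]} F\"ollmer, H. and Schied, A. (2004) \textit{Stochastic Finance: An Introduction in Discrete Time}, 2nd ed. de Gruyter, Berlin.

\item{[7]} Grandmont, J-M. (1972) ``Continuity Properties of a von Neumann-Morgenstern Utility.'' Journal of Economic Theory 4, pp.45-57.

\item{[8]} Hausner, M. (1954) ``Multidimensional Utilities.'' In: Thrall, R. M., Coombs, C. H., Davis, R. L. (Eds.) \textit{Decision Processes}. Wiley, New York, pp.167-180.

\item{[9]} Herstein, I. N. and Milnor, J. (1953) ``An Axiomatic Approach to Measurable Utility.'' Econometrica 21, pp.291-297.

\item{[10]} Hosoya, Y. (2023a) ``Utilitarian Theorems and Equivalence of Utility Theories.'' arXiv:2304.09973.

\item{[11]} Hosoya, Y. (2023b) ``A Note on the Continuity of Expected Utility Functions.'' arXiv:2310.16806.

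\item{[12]} von Neumann, J. and Morgenstern, O. (1944) \textit{Theory of Games and Economic Behavior}. Princeton University Press, Princeton.

\item{[13]} Shapley, L. S. and Baucells, M. (1998) ``Multiperson Utility.'' UCLA Department of Economics Working Paper 779.
\end{description}

\end{document}
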